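# Error guarantees for Robust SSDU without further corruption at inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust SSDU trains an MRI reconstruction network on inputs that have been given extra noise and a second sampling mask. Its theory requires the same corruption at inference, but in practice the acquired data is used directly. We ask whether a small training loss says anything about this direct estimate, and answer the question for the loss-minimizing network and an arbitrary image distribution. If the second mask keeps each sample with probability $\tilde p$, the direct error on the sampled entries is at most $3/(1-\tilde p)$ times the error measured by the loss, in every dimension. For moderate extra noise, the worst-case factor is exactly $1/(1-\tilde p)$. Without a second mask, as in Noisier2Noise and Noisier2Full, the worst-case factor has order $q/\log q$ in dimension $q$, and a per-entry error $\varepsilon$ at training guarantees only order $\sqrt\varepsilon$ at inference. On the unsampled entries, the worst-case factor is proportional to the peak signal-to-noise ratio. Each of these rates is proved with a matching example.

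## I. Introduction

Clean, fully sampled training data is often unavailable in Magnetic Resonance Imaging (MRI). Self-supervised methods respond by corrupting the acquired data a second time and training a network to undo the second corruption. Self-Supervised Learning via Data Undersampling (SSDU) removes further samples [1], [2], and Noisier2Noise adds further noise [3]. Millard and Chiew's Robust SSDU does both, and their Noisier2Full adds noise only [4].

The guarantees in [3], [4] concern a network that receives further corrupted data at inference. However, the experiments on Robust SSDU and Noisier2Full give the network the acquired data itself, a step which [4, Section IV-B] notes is outside the theory. We call the result the *direct estimate*. A cleaner input need not help: in [3, Table 1] it usually improves the result when little noise is added, but costs up to 1.1 dB otherwise.

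The goal of this paper is to determine how far the training loss controls the direct estimate. We find that the answer depends on the second mask. Although that mask was introduced to teach the network to fill in missing samples, it also makes the loss a dimension-free bound on the damage done by the change in noise level. Without it, only a square-root bound survives.

Recent theory for splitting methods identifies the optimal network on inputs of the training type, and examines the acquired input experimentally [5]; see [6] for a survey. The closest mathematical work is of two kinds.

- Estimation with a wrong noise level or channel has been analyzed asymptotically for particular distributions, including random codes [7], [8] and rank-one matrices [9].
- The direct estimate is the mean of a fractional posterior, for which there are general risk bounds [10]–[12]. These involve a complexity term, such as a prior mass or a mutual information, rather than the Bayes error.

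We borrow the variational argument of the second group, and the idea of comparing with a posterior built from part of the data [13]. To our knowledge, the distribution-free comparisons with the Bayes error below, and the examples showing that they are tight, are new.

### A. Notation

We follow [4]. The ground truth $Y_0\in\mathbb R^q$ has a distribution $\mu$ with bounded support. No constant depends on the size of the support unless this is stated. The matrix $M_S$ keeps the entries in $S$ and zeroes the rest.

The sets $\Omega$ and $\Lambda$ contain $j$ with probabilities $p_j>0$ and $\tilde p_j>0$. The noise vectors $N$ and $\tilde N$ are white Gaussian with variances $\sigma^2$ and $\alpha^2\sigma^2$, where $\alpha>0$. The ground truth, both noise vectors and all mask indicators are independent. Masks are *uniform* if $p_j=p$ and $\tilde p_j=\tilde p$ for all $j$.

We choose units in which $N+\tilde N$ has variance one, and write

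$$\sigma=\frac1{\sqrt{1+\alpha^2}},\qquad w=\frac{1+\alpha^2}{\alpha^2}=\frac1{1-\sigma^2}.$$

Logarithms are natural and $x_+=\max(x,0)$. Complex, multi-coil and column-wise data are discussed in Section IV.

## II. Theory: background

### A. Robust SSDU and Noisier2Full

The acquired data and the training input are

$$Y=M_\Omega(Y_0+N),\qquad \tilde Y=M_{\Lambda\cap\Omega}(Y+\tilde N).$$

Robust SSDU minimizes $\mathbb E\|M_\Omega(f(\tilde Y)-Y)\|^2$, possibly with positive entry-wise weights. It requires $\tilde p_j<1$ whenever $p_j<1$. Noisier2Full has $\tilde p_j=1$ for all $j$ and uses the target $Y_0+N$. Noisier2Noise is the case $p_j=\tilde p_j=1$.

For an input $y$ with sampling set $S$, all three methods report

$$g_S(y)=M_S\big(wf(y)-y/\alpha^2\big)+M_{S^c}f(y).$$

**Result 1.** *If $f$ minimizes the loss over all functions, then $g_{\Lambda\cap\Omega}(\tilde Y)=\mathbb E[Y_0\mid\tilde Y]$.*

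*Proof.* See Section III of [4]. ∎

Every possible value of $\Omega$ is also a possible value of $\Lambda\cap\Omega$, and Gaussian densities are positive. Result 1 therefore determines the network almost surely at $Y$ as well as at $\tilde Y$:

$$g_S(y)=\frac{\int x\,e^{-\|M_S(x-y)\|^2/2}\,d\mu(x)}{\int e^{-\|M_S(x-y)\|^2/2}\,d\mu(x)}.\tag{1}$$

### B. The two estimates at inference

The estimate covered by Result 1 and the direct estimate are

$$\hat Y_{\rm th}=g_{\Lambda\cap\Omega}(\tilde Y),\qquad \hat Y_{\rm dir}=g_\Omega(Y).$$

For a set $S$ determined by the masks, we write their errors as

$$T_S=\mathbb E\|M_S(\hat Y_{\rm th}-Y_0)\|^2,\qquad D_S=\mathbb E\|M_S(\hat Y_{\rm dir}-Y_0)\|^2.$$

The error $T_\Omega$ can be measured without ground truth, since it is a weighted training loss minus a known constant:

$$T_\Omega=\mathbb E\big\|(wM_{\Lambda\cap\Omega}+M_{\Omega\setminus\Lambda})(f(\tilde Y)-Y)\big\|^2-\sigma^2\,\mathbb E\big[w|\Lambda\cap\Omega|+|\Omega\setminus\Lambda|\big].\tag{2}$$

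Indeed, the weighted residual equals $\hat Y_{\rm th}-Y_0-(N-\tilde N/\alpha^2)$ on $\Lambda\cap\Omega$, and $\hat Y_{\rm th}-Y_0-N$ on $\Omega\setminus\Lambda$. As in [14], the subtracted noise terms are independent of $(Y_0,\tilde Y)$. Their variances are $w\sigma^2$ and $\sigma^2$.

## III. Theory: proposed guarantees

If $\mu$ is Gaussian, then (1) is affine and removing input noise can only help. In general, however, the network also uses the energy of its input to judge whether faint texture is present. When the expected noise is missing, it can rule out texture that is really there, and with it any larger feature that accompanies the texture. The following claims quantify this effect.

### A. Sampled entries with a second mask

Define

$$c_\alpha=\begin{cases}\alpha/(1+\sigma),&\alpha\le1,\\ 2(1-\sigma),&\alpha\ge1,\end{cases}\qquad \gamma=1+\big(c_\alpha-\min_j\tilde p_j\big)_+<3.$$

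**Claim 1.** *(a) For every $q$ and $\mu$,*

$$\big(1-\max_j\tilde p_j\big)\,D_\Omega\;\le\;D_{\Omega\setminus\Lambda}\;\le\;\gamma\,T_\Omega.$$

*(b) For uniform masks with $\tilde p<1$, the supremum of $D_\Omega/T_\Omega$ over $q$ and $\mu$ is at least $1/(1-\tilde p)$. Hence, if $c_\alpha\le\tilde p<1$,*

$$\sup_{q,\mu}\frac{D_\Omega}{T_\Omega}=\frac1{1-\tilde p}.$$

*Proof.* See Appendices B and E. ∎

The main experiments of [4] use $\alpha=0.75$, so $c_\alpha=5/12$, and a second mask of average density $1/2$. For a uniform mask of that density, the worst-case factor is exactly 2.

### B. Sampled entries without a second mask

Claim 1 says nothing when $\tilde p=1$. To state what remains true, define the per-entry errors $\bar D=D_\Omega/\mathbb E|\Omega|$ and $\bar T=T_\Omega/\mathbb E|\Omega|$.

**Claim 2.** *(a) For every $q$, $\mu$ and choice of mask probabilities,*

$$\bar D\le2\sqrt{\bar T}+2\bar T.$$

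*(b) For uniform masks with $\tilde p=1$ and every $\varepsilon\in(0,1]$, there are $q$ and $\mu$ with $\bar T\le\varepsilon$ and $\bar D\ge\sqrt\varepsilon/(10w)$.*

*Proof.* See Appendices C and E. ∎

Thus, up to an additive constant, the direct estimate retains half of the denoising gain in decibels, and it can lose the other half. The next claim describes the transition between the two regimes.

**Claim 3.** *Fix $\alpha$ and $p$. There is $c>0$ such that, for uniform masks, all sufficiently large $q$ and all $\tilde p\in(0,1]$,*

$$c\,\min\Big\{\frac1{1-\tilde p},\frac q{\log q}\Big\}\;\le\;\sup_\mu\frac{D_\Omega}{T_\Omega}\;\le\;3\min\Big\{\frac1{1-\tilde p},\frac q{\log q}\Big\}.$$

*Proof.* See Appendices C and E. ∎

### C. Unsampled entries

Assume the Robust SSDU condition that $\tilde p_j<1$ whenever $p_j<1$, and let

$$P=\max_{j:\,p_j<1}\frac{1-p_j\tilde p_j}{p_j(1-\tilde p_j)}.$$

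These ratios are the density-compensation weights in the loss of [4].

**Claim 4.** *(a) Suppose that each entry with $p_j<1$ takes values in a set of diameter at most $B$. Then, for every $q$,*

$$D_{\Omega^c}\le3P\Big(w+\frac{B^2}2\Big)T_\Omega.$$

*(b) Fix $\alpha$ and uniform masks with $p<1$. There is $c>0$ such that, for every sufficiently large $B$, some $q$ and $\mu$ satisfying the hypothesis of (a) have*

$$D_{\Omega^c}\ge cB^2\,(T_\Omega+T_{\Omega^c}).$$

*Proof.* See Appendices D and E. ∎

In our units, $B^2$ is a peak signal-to-noise ratio (SNR). Entries that are always acquired, such as the center of k-space, do not count toward it. When all $\tilde p_j$ are bounded away from one, Claims 1 and 4 together give a dimension-free bound on the whole error of the direct estimate.

### D. Networks that have learned the wrong distribution

A version of Claim 1 holds image by image, even if $\mu$ is not the true distribution.

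**Claim 5.** *Let $g_S$ be given by (1) for any boundedly supported $\mu$, and let $Y_0$ be any fixed vector. Let $X$ be drawn from the distribution whose mean is taken in (1), with input $\tilde Y$. Then*

$$D_{\Omega\setminus\Lambda}\le(\alpha+\alpha^{-1})\,\mathbb E\|M_\Omega(X-Y_0)\|^2.$$

*Proof.* See Appendix B. ∎

## IV. Discussion and conclusions

By (1), the ideal direct estimates of Robust SSDU and Noisier2Full are identical. The second mask changes what the loss can detect. A feature that is lost when noise is removed must have been identified by a narrow margin, and withholding samples exposes that margin at training.

This has a consequence for mask design. The conditions in [4] allow a central region with $p_j=\tilde p_j=1$. Appendix E shows that a single such entry permits a ratio of order $q/\log q$. Withholding central samples with a fixed positive probability restores the dimension-free bound.

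The proofs of Claims 1(a), 2(a), 4(a) and 5 also apply when each index $j$ labels a block of real coordinates sampled together, such as a complex, multi-coil column. Products become inner products, $B$ is the diameter of a block, and $|\Omega|$ counts real coordinates.

The results concern networks of the form (1), and a trained network may depart from this form on inputs that it rarely sees. The examples establish worst cases and are not models of anatomy, although their mechanism is consistent with the loss of fine detail reported in [3]. When $\tilde p<c_\alpha$, Claim 1 determines the best constant only to within the factor $\gamma$.

## V. Appendices

### A. Comparison of posteriors

In this appendix the masks are fixed, and $K=\Lambda\cap\Omega$ and $H=\Omega\setminus\Lambda$. Let $Z$ be a standard Gaussian vector independent of $Y_0$, and write $u=x-Y_0$.

For a function $h(x)$ that depends on $(Y_0,Z)$, let $\langle\cdot\rangle_h$ denote the average under the probability measure proportional to $e^h\,d\mu$. Put $\Phi(h)=\mathbb E\log\int e^h\,d\mu$. Jensen's inequality gives

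$$\Phi(h')\ge\Phi(h)+\mathbb E\langle h'-h\rangle_h.\tag{3}$$

For $b\in[0,1]^\Omega$, define

$$h_*=\sum_{j\in\Omega}\Big(\sigma u_jZ_j-\frac{u_j^2}2\Big),\qquad h_b=\sum_{j\in\Omega}\Big(b_ju_jZ_j-\frac{b_j^2u_j^2}2\Big),$$

and set $F=-\Phi(h_*)$ and $I(b)=-\Phi(h_b)$. Taking $N=\sigma Z$ in (1) shows that $\hat Y_{\rm dir}=\langle x\rangle_{h_*}$. By Bayes' rule, $h_b$ gives the true posterior for the observations $(b_jY_{0,j}+Z_j)_{j\in\Omega}$, and $I(b)$ is their mutual information with $Y_0$.

Let

$$R_j=\mathbb E\langle u_j\rangle_{h_*}^2,\qquad V_j=\mathbb E\operatorname{Var}_{h_*}(u_j),\qquad m_j=\mathbb E\operatorname{Var}_{h_{\mathbf 1}}(u_j),$$

and let $R$, $V$ and $m$ be their sums over $\Omega$. Then $R_j$ is the direct error at entry $j$, and $\mathbb E\langle u_j^2\rangle_{h_*}=R_j+V_j$. For $j\in\Omega$, Gaussian integration by parts gives

$$\mathbb E[Z_j\langle u_j\rangle_{h_*}]=\sigma V_j,\qquad \mathbb E[Z_j\langle u_j\rangle_{h_{\mathbf 1}}]=m_j.\tag{4}$$

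Finally, let $G$ be the error of $\hat Y_{\rm th}$ on $H$, and let $b^t$ equal $1$ on $K$ and $t$ on $H$.

**Lemma 1.** *For every $b$ and every $t\in[0,1]$,*

$$F\le I(\mathbf 1)+(1-\sigma)m,\tag{5}$$

$$\sum_{j\in\Omega}\Big\{(1-b_j^2)R_j+\big[1-\sigma^2-(b_j-\sigma)^2\big]V_j\Big\}\le2\big(F-I(b)\big),\tag{6}$$

$$I(\mathbf 1)-I(b^t)\le\tfrac12(1-t^2)\,G.\tag{7}$$

*Moreover, $\sigma V\le m$.*

*Proof.* For (5), use (3) with $h=h_{\mathbf 1}$ and $h'=h_*$, and then (4).

Using (3) with $h=h_*$ and $h'=h_b$ instead gives

$$F-I(b)\ge\sum_{j\in\Omega}\Big\{(b_j-\sigma)\sigma V_j+\tfrac12(1-b_j^2)(R_j+V_j)\Big\},$$

which rearranges to (6). At $b=\mathbf 1$, (5) and (6) give $2\sigma(1-\sigma)V\le2(1-\sigma)m$, so $\sigma V\le m$.

For (7), an observation with gain $1$ is equivalent to two observations with gains $t$ and $\sqrt{1-t^2}$ and independent noise. By the chain rule, $I(\mathbf 1)-I(b^t)$ is the information in $\sqrt{1-t^2}\,M_HY_0$ plus unit noise, conditional on the $b^t$ observations. The Gaussian maximum-entropy bound and $\log(1+x)\le x$ bound this by $(1-t^2)/2$ times the expected conditional variance of $Y_0$, summed over $H$. That variance is at most $G$, because the $b^t$ observations include those on $K$. ∎

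We also need two facts about averages over the masks. The quantity $m_j$ is the Bayes error at entry $j$ when all of $\Omega$ is observed in unit noise. It is therefore at most the error of $\hat Y_{\rm th}$ at that entry, and it does not depend on $\Lambda$. Hence

$$\mathbb Em\le T_\Omega,\qquad \big(\min_j\tilde p_j\big)\,\mathbb Em\le T_{\Lambda\cap\Omega}.\tag{8}$$

### B. Proof of the bounds with a second mask

*Claim 1(a).* Choose $t=\sigma(1-\alpha)_+$. Then $(t-\sigma)^2\le\alpha^2\sigma^2=1-\sigma^2$, so every coefficient of $V_j$ in (6) is nonnegative at $b=b^t$. Therefore

$$(1-t^2)\sum_{j\in H}R_j\le2\big(F-I(b^t)\big).\tag{9}$$

By (5) and (7), the right-hand side is at most $(1-t^2)G+2(1-\sigma)m$.

We have $1-t^2=2\alpha\sigma^2$ for $\alpha\le1$, and $1-t^2=1$ otherwise. In both cases $2(1-\sigma)/(1-t^2)=c_\alpha$. Averaging over the masks and using (8),

$$D_{\Omega\setminus\Lambda}\le T_{\Omega\setminus\Lambda}+c_\alpha\mathbb Em\le T_\Omega+\big(c_\alpha-\min_j\tilde p_j\big)\mathbb Em\le\gamma T_\Omega.$$

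Since $\hat Y_{\rm dir}$ does not depend on $\Lambda$, we also have $D_{\Omega\setminus\Lambda}=\sum_j(1-\tilde p_j)\mathbb E[1_{j\in\Omega}R_j]$. This gives the other inequality. ∎

*Claim 5.* The proof of (9) did not use $Y_0\sim\mu$, provided that $I(b)$ is read as $-\Phi(h_b)$. Averaging over $(Z_j)_{j\in H}$ inside the logarithm gives $I(b^t)\ge I(b^0)$.

Apply (3) with $h=h_{b^0}$ and $h'=h_*$. Integration by parts on $K$, and independence of $Z_j$ from $h_{b^0}$ on $H$, give

$$F-I(b^0)\le(1-\sigma)\sum_{j\in K}\mathbb E\operatorname{Var}_{h}(u_j)+\frac12\sum_{j\in H}\mathbb E\langle u_j^2\rangle_{h}\le\mathbb E\|M_\Omega(X-Y_0)\|^2.$$

Substitute this into (9), use $2/(1-t^2)\le\alpha+\alpha^{-1}$, and average over the masks. ∎

### C. Proof of the bounds without a second mask

*Claim 2(a).* Fix a nonempty $\Omega$ and put $\omega=|\Omega|$. Given $(Y_0,Z)$, draw $X$ from the measure $\pi\propto e^{h_*}\mu$. Let

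$$U=\mathbb E\|M_\Omega(X-Y_0)\|^2=R+V.$$

Write $\mathcal I$ for mutual information. Data processing and (4) give

$$\mathcal I(Y_0;X)\le\mathbb E\,{\rm KL}(\pi\|\mu)=\mathbb E\langle h_*\rangle_{h_*}+F=\sigma^2V-U/2+F.$$

Let $W=M_\Omega(Y_0+Z')$, where $Z'$ is fresh standard Gaussian noise. The chain rule, and the maximum-entropy bound for $W-M_\Omega X$, give

$$I(\mathbf 1)\le\mathcal I(Y_0;X)+\mathcal I(Y_0;W\mid X)\le\mathcal I(Y_0;X)+\frac\omega2\log\Big(1+\frac U\omega\Big).$$

Combining these with (5) and $\sigma V\le m$,

$$U-\omega\log(1+U/\omega)\le2\sigma^2V+2(1-\sigma)m\le2m.$$

Put $s=2\sqrt{m/\omega}$. The function $x-\log(1+x)$ is strictly increasing for $x\ge0$, and is at least $s^2/2=2m/\omega$ at $x=s+s^2/2$. Hence $R\le U\le2\sqrt{m\omega}+2m$. Average over $\Omega$, and use Cauchy–Schwarz and (8). ∎

**Lemma 2.** *For all sufficiently large $q$, every smooth, convex, Lipschitz function $\varphi$ on $\mathbb R^q$ satisfies*

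$$\|\nabla\varphi(0)\|^2\le\frac q{\log q}\,\mathbb E\|\nabla\varphi(Z)\|^2.$$

*Proof.* We may assume that $\varphi(0)=0$ and that $\nabla\varphi(0)$ is the first coordinate vector. Suppose that $\delta=\mathbb E\|\nabla\varphi(Z)\|^2<(\log q)/q$. Convexity gives

$$z_1\le\varphi(z)\le z\cdot\nabla\varphi(z),$$

so $\mathbb E\varphi(Z)\le\sqrt{q\delta}\le\sqrt{\log q}$. The Gaussian Poincaré inequality then gives

$$\delta\ge\operatorname{Var}\varphi(Z)\ge\mathbb P\big[Z_1\ge1+\sqrt{\log q}\,\big]=q^{-1/2-o(1)},$$

which is a contradiction for large $q$. ∎

*Upper bound in Claim 3.* Fix $Y_0$, $N$ and $\Omega$. The function

$$\psi(y)=\log\int\exp\big(M_\Omega u\cdot(y-Y_0)-\|M_\Omega u\|^2/2\big)\,d\mu(x)$$

is convex, with bounded gradient $M_\Omega(g_\Omega(y)-Y_0)$. Apply Lemma 2 to $z\mapsto\psi(Y+\alpha\sigma z)$ and average. The total noise variance is $\sigma^2+\alpha^2\sigma^2=1$, so $D_\Omega\le(q/\log q)\,\mathbb Em$. Now use (8) and Claim 1(a). ∎

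### D. Proof of the bound on unsampled entries

Let $\eta=1/\big(P(w+B^2/2)\big)$ and

$$h'=h_*+(1-\sigma)\sum_{j\in K}u_jZ_j+\frac\eta2\sum_{j\notin\Omega}u_j^2.$$

Apply (3) with $h=h_*$, use (4), and discard the nonnegative variance terms. After averaging over the masks,

$$\mathbb E\Phi(h')\ge-\mathbb EF+\frac\eta2D_{\Omega^c}.\tag{10}$$

For an upper bound on $\mathbb E\Phi(h')$, condition on $Y_0$, $K$ and $(Z_j)_{j\in K}$. Each $j\notin K$ independently lies outside $\Omega$ with probability $k_j=(1-p_j)/(1-p_j\tilde p_j)$, and otherwise lies in $H$. With $v_j=u_j^2/2$, the conditional expectation of $e^{h'(x)}$ is

$$e^{h_{b^0}(x)}\prod_{j\notin K}\Big[k_je^{\eta v_j}+(1-k_j)e^{-v_j/w}\Big].$$

We show that every factor in the product is at most one. This is clear if $k_j=0$. Otherwise $v_j\le B^2/2$ and $1/P\le1-k_j$. Set

$$\zeta=(1-k_j)\frac{v_j}{w+v_j},\qquad\text{so that}\qquad \eta v_j\le\zeta\le1-k_j.$$

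Then

$$k_je^{\eta v_j}\le\frac{k_j}{1-\zeta}\le k_j+\zeta,\qquad (1-k_j)e^{-v_j/w}\le\frac{(1-k_j)w}{w+v_j}=1-k_j-\zeta,$$

and these bounds sum to one.

Jensen's inequality now gives $\mathbb E\Phi(h')\le-\mathbb EI(b^0)$. Together with (10), (5), (7) and (8), this yields

$$\eta D_{\Omega^c}\le2\,\mathbb E[F-I(b^0)]\le T_{\Omega\setminus\Lambda}+2(1-\sigma)\mathbb Em\le3T_\Omega,$$

which is Claim 4(a). ∎

### E. Proof of the lower bounds

The masks in this appendix are uniform. Given the masks, $\hat Y_{\rm th}$ is the Bayes estimate of every entry. We can therefore bound its error by that of any other function of $\tilde Y$.

Put $a^2=(1-\sigma^2)/2$ and $\kappa=pa^4/4$. A *texture* consists of $n$ independent entries, each uniform on $\{-a,a\}$. At the input $Y$, formula (1) compares a texture with $n$ zeros through the log-likelihood ratio

$$L=\sum_j\big[\log\cosh(aY_j)-a^2/2\big],$$

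where the sum runs over the sampled texture positions.

**Lemma 3.** *When the texture is present, $\mathbb P[L\le-\kappa n]\to1$ as $n\to\infty$.*

*Proof.* Each summand is at most $a^2(Y_j^2-1)/2$. A sampled entry has $\mathbb EY_j^2=a^2+\sigma^2=1-a^2$. Including the sampling indicators, the $n$ upper bounds are independent and identically distributed with mean $-2\kappa$. The law of large numbers completes the proof. ∎

**Example 1: a lost feature (Claims 1(b) and 3).** We attach a texture to a sparse two-point distribution of the kind used in [15]. Let

$$q=n+1,\qquad \tau=\sqrt{2\log n},\qquad r=\frac{\kappa n}{2\tau},\qquad \frac\theta{1-\theta}=e^{-r^2/2+\kappa n/2}.$$

With probability $\theta$, the first entry is $r$ and the rest form a texture. Otherwise $Y_0=0$.

Suppose that $Y_0\ne0$ and $1\in\Omega$. The log-odds that (1) assigns to a nonzero image are

$$\log\frac\theta{1-\theta}+rY_1-\frac{r^2}2+L=rN_1+\frac{\kappa n}2+L.$$

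Since $r=o(n)$, Lemma 3 shows that they tend to $-\infty$ in probability. Hence $D_\Omega\ge(1-o(1))\,p\theta r^2$.

For comparison, estimate the texture by zero. Estimate the first entry by $r$ if it lies in $\Lambda\cap\Omega$ and $\tilde Y_1>r-\tau$, and by zero otherwise. For large $n$, given $1\in\Lambda\cap\Omega$, this is wrong with probability at most

$$\theta e^{-\tau^2/2}+(1-\theta)e^{-(r-\tau)^2/2}=2\theta/n.$$

Thus $T_\Omega\le p\theta\,[na^2+(1-\tilde p)r^2+2r^2/n]$, and

$$\frac{D_\Omega}{T_\Omega}\ge\frac{1-o(1)}{1-\tilde p+C(\log n)/n}.$$

Neither $C$ nor the $o(1)$ term depends on $\tilde p$, so both lower bounds follow. If we instead set $p_1=\tilde p_1=1$ for the first entry alone, the same calculation gives the ratio of order $q/\log q$ mentioned in Section IV. ∎

**Example 2: a blank reconstruction (Claim 2(b)).** Put $\beta^2=a^2\sqrt\varepsilon/2$. Consider the channel that takes an input $\pm\beta$, adds unit Gaussian noise, and erases the result with probability $1-p$. Its capacity is

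$$p\big(\beta^2-\mathbb E\log\cosh(\beta^2+\beta Z_1)\big)>\frac p2(\beta^2-\beta^4)=:\rho,$$

where we used $\log\cosh x<x^2/2$ for $x\neq0$. By the channel coding theorem [16], there are codes $\mathcal C\subset\{-\beta,\beta\}^d$ of size $\lceil e^{\rho d}\rceil$ whose decoding error probability tends to zero as $d\to\infty$.

Let $n=\lceil\varepsilon d\rceil$ and $q=d+n$. With probability $1/d$, set $Y_0=0$. Otherwise, let $Y_0$ be a uniform codeword $X$ followed by an independent texture. Decoding the codeword and estimating the texture by zero gives $T_\Omega\le o(d)+pna^2$. Hence $\bar T\le\varepsilon$ for large $d$.

Suppose that $Y_0\ne0$, and write $N=\sigma Z$. The log-odds that (1) assigns to a nonzero image are

$$\log(d-1)+L+\tfrac12\|M_\Omega X\|^2+\sigma M_\Omega X\cdot Z-\log|\mathcal C|+\Delta(\sigma),\tag{11}$$

where the vectors are restricted to the first $d$ entries and

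$$\Delta(s)=\log\sum_{x\in\mathcal C}\exp\Big(sM_\Omega(x-X)\cdot Z-\tfrac12\|M_\Omega(x-X)\|^2\Big)\ge0.$$

The function $\mathbb E\Delta(s)$ is convex and even, so $\mathbb E\Delta(\sigma)\le\mathbb E\Delta(1)$. The latter is the conditional entropy of $X$ given the channel output, which is $o(d)$ by Fano's inequality. Hence $\Delta(\sigma)/d\to0$ in probability.

After division by $d$, the terms of (11) other than $L$ therefore have a sum that converges in probability to $p\beta^2/2-\rho=p\beta^4/2$. By Lemma 3, $L\le-\kappa n\le-p\beta^4d$ with probability tending to one. So (11) tends to $-\infty$, and the direct estimate is nearly blank for almost all images. It follows that

$$\liminf_{d\to\infty}\bar D\ge\frac{\beta^2}{1+\varepsilon}\ge\frac{\sqrt\varepsilon}{8w},$$

which proves the claim for large $d$. ∎

**Example 3: an invented feature (Claim 4(b)).** Let

$$\ell=\Big\lceil\frac{2\log B}{p\tilde p}\Big\rceil,\qquad J=\big\lceil(1-p)^{-\ell}\big\rceil,\qquad n=\Big\lceil\frac{2\log J}\kappa\Big\rceil.$$

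As $B\to\infty$, we have $J\to\infty$, $J=B^{O(1)}$ and $n=O(\ell)$. The image consists of $J$ blocks of length $\ell$ and $n$ texture positions. With probability $1/2$, the texture is present and all blocks are zero. Otherwise, one uniformly chosen block has every entry equal to $B$, and everything else is zero.

Estimate the texture by zero. Set a block to $B$ exactly when it has an observed entry with $\tilde Y_j>B/2$, and to zero otherwise. A union bound gives

$$T_\Omega+T_{\Omega^c}\le na^2+\ell B^2\big[(1-p\tilde p)^\ell+J\ell e^{-B^2/8}\big]=O(\ell).$$

Now suppose that the texture is present. With probability tending to $1/e$, exactly one block is disjoint from $\Omega$. With probability tending to one, $L\le-2\log J$ and $N_j\le B/4$ on all blocks. On these events, the weights in (1) are, up to a common factor:

- $e^L\le J^{-2}$ for the textured images;
- $J^{-1}$ for the image whose bright block is unsampled;
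- at most $e^{-B^2/4}=o(J^{-1})$ for all remaining images together.

The direct estimate therefore fills the unsampled block with $(1-o(1))B$, although the block is truly zero. Hence

$$D_{\Omega^c}\ge\Big(\frac1{2e}-o(1)\Big)\ell B^2,$$

as required. ∎
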